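# Stochastic differential equations driven by small general Gaussian noise: Minimax rates and a sampling window

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the trend at a fixed time in the scalar equation $dX_t=b(X_t)dt+\varepsilon dG_t$. The drift is bounded with $k+1\ge2$ bounded derivatives, and $X$ is observed at $m$ equally spaced times. For every continuous centered Gaussian noise, we determine the minimax risk up to constants, provided $m$ is large and $\varepsilon m^{k+1}$ is bounded. We then consider the Chen–Zhou class of noises with index $\beta\in(1/2,1)$. The known kernel rate $\varepsilon^{(k+1)/(k+2-\beta)}$ is minimax for every noise in this class if and only if
$$\varepsilon^{-1/(k+2-\beta)}\lesssim m\lesssim \varepsilon^{-(k+3-2\beta)/(k+2-\beta)^2}.$$
Finally, we construct a noise in this class for which one continuously observed path determines $b'$ exactly along the path, although the linearized model keeps the kernel rate.

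**Keywords:** general Gaussian noise, small noise, nonparametric estimation, minimax risk, discrete observations.

**2020 Mathematics Subject Classification:** 62M09, 62G05, 62C20, 60G15.

## 1 Introduction

Consider the equation $dX_t=b(X_t)dt+\varepsilon dG_t$, and let $x$ be its solution for $\varepsilon=0$. For Brownian noise, kernel estimators of the trend $b(x_t)$ are rate optimal as $\varepsilon\to0$; see Kutoyants [6]. Their analysis was extended to fractional noises in [9, 11]. Araya, Torres and Rubilar [1] treated the Gaussian noises satisfying Hypothesis (H) of Chen and Zhou [2], which include fractional, sub-fractional and bi-fractional Brownian motion of index $\beta>1/2$. When $b^{(k)}$ is Lipschitz, they obtained the rate
$$r_\varepsilon=\varepsilon^{(k+1)/(k+2-\beta)}$$
from continuous observations, as well as consistency of an estimator built on the Euler scheme. These are upper bounds. They leave open whether $r_\varepsilon$ is optimal, and what the optimal rate is for a noise with no special structure.

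Much more is known for the linear model $dY_t=f(t)dt+\varepsilon dG_t$. The risk for a linear functional is governed by a modulus of continuity [3, 4], fractional noise is treated in [12, 16], and parametric efficiency under general Gaussian noise in [5]. For nonlinear equations, [7, 8] compare discrete and continuous observations under Brownian noise, and [13] gives lower bounds for ordinary differential equations with independent measurement errors. These nonlinear results rely on likelihood ratios. For a general Gaussian noise, even under (H), two drifts can produce mutually singular laws.

We prove three results. All concern the quadratic risk at a fixed interior time, in dimension one, with $k\ge1$.

The first, Theorem 3.3, holds for **every** continuous centered Gaussian noise. If $m$ is large and $\varepsilon m^{k+1}$ is bounded, the minimax risk has the order of the best bias–variance trade-off in the linear model. No stationarity, scaling or nondegeneracy is assumed. The range of $m$ is the largest in which this holds uniformly in the noise. To prove the lower bound we randomize the drift at the scale of the grid, which absorbs the nonlinearity in total variation.

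The second, Theorem 4.3 and Corollary 4.4, settles the optimality question under (H). For all large $m$ we find the worst rate in the class, and the best rate down to the parametric level $\varepsilon$. It follows that $r_\varepsilon$ is minimax for every noise satisfying (H) exactly in the window displayed in the abstract. Below the window there are too few observations. Above it, a suitably constructed noise satisfying (H) allows a strictly faster rate.

The third, Theorem 5.1, shows that linearization can fail completely with continuous observations. For one noise satisfying (H), the linear model has rate $r_\varepsilon$, while the nonlinear equation reveals $b'(X_t)$ without error at every fixed $\varepsilon$.

Section 2 fixes the notation and collects the tools. Sections 3, 4 and 5 prove the three results in this order.

## 2 Preliminaries

We work on $[0,1]$. Fix $\tau\in(0,1)$, $L>1$ and an integer $s=k+1\ge2$. The constants $c,C,\varepsilon_0,m_0$ may change from line to line. They depend only on $s,L,\tau$ and on the constants defining the class of noises under consideration. Total variation distance, with values in $[0,1]$, is denoted by $d_{TV}$.

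We also fix two smooth nonnegative functions. The function $\phi$ has support in $(1/4,3/4)$ and integral $1$. The function $\Gamma$ has support in $(-1,1)$ and equals $1$ near $0$.

### 2.1 General Gaussian noise

A *noise* is a continuous centered Gaussian process $G$ with $G_0=0$. For $M\ge1$, let $\mathcal G_M$ be the set of noises with $E\sup_{t\le1}G_t^2\le M^2$. By Fernique's theorem, every noise lies in some $\mathcal G_M$. For $w$ of bounded variation on $[0,1]$, extended by zero, put
$$G(w)=\int_0^1w\,dG,\qquad \|w\|_G=(E\,G(w)^2)^{1/2}.$$

Let $\beta\in(1/2,1)$, and write $\alpha=1-\beta$ and $d=\beta-1/2$. Thus $\alpha+d=1/2$.

**(H)** The noise is defined on $[0,\infty)$, and its covariance $R(t,v)$ is the integral over $[0,t]\times[0,v]$ of
$$\frac{\partial^2R}{\partial t\,\partial v}=C_\beta|t-v|^{-2\alpha}+\Psi(t,v),\qquad\text{where}\quad |\Psi(t,v)|\le C_\beta^*(tv)^{-\alpha}.$$

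We fix $C_\beta>0$ and $C_\beta^*>0$, and call the resulting class $\mathcal G_H$. In this class $E[G(f)G(g)]$ is the integral of $f(t)g(v)$ against $\partial^2R/\partial t\partial v$ [2, Proposition 2.1]. Hence $E(G_t-G_v)^2\le C|t-v|^{2\beta}$. By Kolmogorov's criterion, the paths are Hölder continuous of every order below $\beta$, and $\mathcal G_H\subset\mathcal G_M$ for some $M$.

Let $B\in\mathcal G_H$ be the noise with $\Psi=0$, a multiple of fractional Brownian motion. Put $Af(v)=C_\beta\int|t-v|^{-2\alpha}f(t)dt$ and $\hat f(\xi)=\int e^{-i\xi t}f(t)dt$. For a constant $c_B>0$,
$$E[B(f)B(g)]=\int g\,Af=c_B\int_{\mathbb R}\hat f(\xi)\overline{\hat g(\xi)}\,|\xi|^{-2d}d\xi. \tag{2.1}$$
The Cameron–Martin norm of $\int_0^\cdot f$ is $\|f\|_*=\sup\{\int_0^1wf:\|w\|_B\le1\}$. By (2.1) and Parseval's identity, $\|f\|_*^2\le C\int|\hat f|^2|\xi|^{2d}d\xi$ for any square integrable extension of $f$. Scaling and the inequality $d<1/2$ therefore give
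$$\|h^s\Gamma((\cdot-\tau)/h)\|_*\le Ch^{s+\alpha},\qquad \|f\|_*\le C\|f\|_{C^{1/2}[0,1]}. \tag{2.2}$$

Our examples come from the following construction.

**Lemma 2.1.** *Let $e_j$ be continuous on $[0,\infty)$, and let $y_j$ have bounded variation and support in $[0,1]$. Suppose that for all $t,v>0$,*
$$\sum_j|e_j(t)|\,|Ay_j(v)|\le\tfrac13C_\beta^*(tv)^{-\alpha},\qquad \sum_j|e_j(t)|\,\|y_j\|_B\le(\tfrac13C_\beta^*)^{1/2}t^{-\alpha}.$$
*Then $G_t=B_t-\sum_jB(y_j)\int_0^te_j$ belongs to $\mathcal G_H$, and*
$$G(w)=B(w)-\sum_jB(y_j)\int_0^1we_j. \tag{2.3}$$

*Proof.* The series $\xi_t=\sum_je_j(t)B(y_j)$ converges in $L^2(\Omega)$ for $t>0$, and almost surely in $L^1_{loc}[0,\infty)$. So $G$ is a noise and (2.3) holds. By (2.1), its remainder is
$$\Psi(t,v)=E[\xi_t\xi_v]-\sum_je_j(t)Ay_j(v)-\sum_je_j(v)Ay_j(t).$$
Each of the three terms is bounded by $\frac13C^*_\beta(tv)^{-\alpha}$. □

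### 2.2 The model

Write $\|f\|_{(s)}=\max_{0\le j\le s}\|f^{(j)}\|_\infty$, where $f^{(s-1)}$ is required to be Lipschitz and $f^{(s)}$ is its almost everywhere derivative. Set
$$\Theta=\{b:\mathbb R\to\mathbb R:\|b\|_{(s)}\le L\},\qquad \mathcal F=\{f:[0,1]\to\mathbb R:\|f\|_{(s)}\le1\}.$$
Up to the values of the constants, $\Theta$ is the class $\Theta_k(L)$ of [1]. For $b\in\Theta$ consider
$$X_t=\int_0^tb(X_v)dv+\varepsilon G_t,\qquad x_t=\int_0^tb(x_v)dv.$$
We observe $X$ at the times $t_i=i/m$, $0\le i\le m$. The value $m=\infty$ means that the whole path is observed. The minimax risk is
$$\mathcal R(G,\varepsilon,m)=\inf_{\hat b}\sup_{b\in\Theta}\big(E_b|\hat b-b(x_\tau)|^2\big)^{1/2},$$
where the estimator may depend on $\varepsilon$ and on the law of $G$.

We use Le Cam's method of two priors [15, Chapter 2] in the following form. Suppose that two priors on $\Theta$ give laws of the data at total variation distance at most $1/2$, and that they place $b(x_\tau)$ in two sets at distance at least $2r$. Then $\mathcal R\ge r/2$.

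Let $\mathcal E_m$ be the space of functions constant on each cell $[t_i,t_{i+1})$, and let $\mathcal E_\infty$ be the space of functions of bounded variation. Define
$$\operatorname{bias}(w)=\sup_{f\in\mathcal F}\Big|\int_0^1wf-f(\tau)\Big|,\qquad \omega(G,\varepsilon,m)=\inf_{w\in\mathcal E_m}\{\operatorname{bias}(w)+\varepsilon\|w\|_G\}.$$
For finite $m$, this is a finite-dimensional convex problem, which involves the noise only through the covariance of $(G_{t_i})$.

**Lemma 2.2.** *Let $\sigma(t)=\sup_{v\le t}(EG_v^2)^{1/2}$. For $w\in\mathcal E_m$ and $b\in\Theta$,*
$$\Big\|\int_0^1w\,dX-b(x_\tau)\Big\|_{L^2(\Omega)}\le C\operatorname{bias}(w)+\varepsilon\|w\|_G+C\varepsilon\int_0^1|w|\sigma .$$

*Proof.* The function $f(t)=b(x_t)$ satisfies $\|f\|_{(s)}\le C$ by the chain rule. The error equals
$$\Big(\int wf-f(\tau)\Big)+\varepsilon G(w)+\int w(t)\big(b(X_t)-b(x_t)\big)dt.$$
Gronwall's lemma gives $\|X_t-x_t\|_{L^2(\Omega)}\le e^L\varepsilon\sigma(t)$, which bounds the last term. □

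We need a kernel adapted to the grid. Let $h\le\tau/(2s+2)$ be a positive multiple of $1/m$, with no divisibility condition if $m=\infty$. Interpolate $\int_0^tf$ by a polynomial $P$ of degree at most $s$ at the $s+1$ largest multiples of $h$ not exceeding $\tau$. Then $P'(\tau)=\int K_hf$ for a step function $K_h\in\mathcal E_m$. This equals $f(\tau)$ when $f$ is a polynomial of degree less than $s$. By scaling and Taylor's formula,
$$\operatorname{supp}K_h\subset[\tau-(s+1)h,\tau],\qquad |K_h|\le C/h,\qquad \operatorname{bias}(K_h)\le Ch^s. \tag{2.4}$$

Call $u\in\mathcal F$ *hidden* if
$$\Big|\int_0^1wu\Big|\le\varepsilon\|w\|_G\qquad\text{for all }w\in\mathcal E_m.$$
We always write $U(t)=\int_0^tu$. For finite $m$, let $\mathcal Z$ be the $L^2(\Omega)$ unit ball of the span of the $G_{t_i}$. By the Riesz theorem, $u\in\mathcal F$ is hidden exactly when
$$U(t_i)=\varepsilon E[\zeta G_{t_i}]\quad(0\le i\le m)\qquad\text{for some }\zeta\in\mathcal Z. \tag{2.5}$$
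In that case $|U(t_i)|\le\varepsilon M$ for $G\in\mathcal G_M$. If $m\ge s$, interpolation at $s+1$ consecutive grid points then gives
$$\|U\|_\infty\le C(\varepsilon+m^{-s-1}). \tag{2.6}$$

The next lemma is the classical duality of [3, 4] in our notation.

**Lemma 2.3.** *Every hidden $u$ satisfies $u(\tau)\le\omega$. If $m<\infty$, equality holds for some hidden $u$, and $\operatorname{bias}(w)\ge(2\pi m)^{-s}$ for all $w\in\mathcal E_m$.*

*Proof.* The first claim follows from $u(\tau)\le\operatorname{bias}(w)+|\int wu|$. For finite $m$,
$$\omega=\inf_{w\in\mathcal E_m}\ \max_{(f,\zeta)\in\mathcal F\times\mathcal Z}\Big\{f(\tau)-\int wf+\varepsilon E[\zeta G(w)]\Big\}.$$
The expression is continuous and affine in $w$ and in $(f,\zeta)$. The set $\mathcal F\times\mathcal Z$ is convex, and compact for the uniform topology on $\mathcal F$. So the infimum and the maximum can be exchanged [14]. The infimum over $w$ is $f(\tau)$ if $(f,\zeta)$ satisfies (2.5), and $-\infty$ otherwise. This proves the second claim.

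For the last one, the function $(2\pi m)^{-s}\cos(2\pi m(t-\tau))$ belongs to $\mathcal F$ and is orthogonal to $\mathcal E_m$. □

## 3 Minimax risk for an arbitrary Gaussian noise

In this section $m<\infty$. Let $\theta_0,\dots,\theta_{m-1}$ be independent, and independent of the noise, with density $p(z)=\cos^2(\pi z/2)1_{[-1,1]}(z)$. For $\eta\in(0,1]$ and $u:\mathbb R\to\mathbb R$ with $\|u\|_{(s)}\le1$, define the random drift
$$b_\theta(x)=1+u(x)+\eta m^{-s}\sum_{i=0}^{m-1}\theta_i\,\phi(mx-i). \tag{3.1}$$
Put
$$\Lambda(u)=m^{1/2}\|u'\|_{L^2[0,1]}+m^{-1/2}.$$
The key estimate holds for each fixed path of the noise.

**Lemma 3.1.** *Let $\gamma\in C[0,1]$ be deterministic with $\gamma(0)=0$, and let $X_t=\int_0^tb_\theta(X_v)dv+\gamma(t)$. Set*
$$Y_i=t_i+U(t_i)+\gamma(t_i)+\eta m^{-s-1}\sum_{j<i}\theta_j,\qquad D=\|\gamma\|_\infty+\sup_{[0,1]}|U|+m^{-s}.$$
*Then*
$$d_{TV}\big((X_{t_i})_{i\le m},(Y_i)_{i\le m}\big)\le C\eta^{-1}m^sD\,\Lambda(u).$$

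*Proof.* We may assume that $\eta^{-1}m^sD\Lambda(u)$ is smaller than a suitable constant, since otherwise the bound is trivial. As $s\ge2$, the quantity $mD$ is then small too. We have
$$X_t-t=\gamma(t)+U(t)+\int_0^t(u(X_v)-u(v))dv+O(m^{-s}).$$
Gronwall's lemma gives, for all $\theta\in[-1,1]^m$,
$$\sup_{t\le1}|X_t-t|\le CD\le\frac1{4m}. \tag{3.2}$$
Consequently, during $[t_i,t_{i+1}]$ the solution meets only the $i$-th bump in (3.1). In particular, $X$ on $[0,t_{i+1}]$ depends only on $\theta_0,\dots,\theta_i$.

Consider the normalized increments
$$V_i=\eta^{-1}m^{s+1}\Big[X_t-t-U(t)-\gamma(t)\Big]_{t=t_i}^{t=t_{i+1}}.$$
The vector $(X_{t_i})$ is obtained from $V$ by the same map that gives $(Y_i)$ from $\theta$. So it suffices to bound $d_{TV}(V,\theta)$.

Fix $\theta_0,\dots,\theta_{i-1}$ and write $V_i=F_i(\theta_i)$. With $X$ computed at $\theta_i=z$,
$$F_i(z)=\eta^{-1}m^{s+1}\int_{t_i}^{t_{i+1}}(u(X_t)-u(t))dt+z\,m\int_{t_i}^{t_{i+1}}\phi(mX_t-i)dt.$$
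Differentiating the equation for $X$ with respect to $z$ gives
$$F_i'(z)=m\int_{t_i}^{t_{i+1}}\exp\Big(\int_t^{t_{i+1}}b_\theta'(X_v)dv\Big)\phi(mX_t-i)dt.$$
Let $a_i$ be the maximum of $|u'|$ on $[t_i-1/m,t_{i+1}+1/m]$. By (3.2) and $|b_\theta'|\le C$, for $|z|\le1$,
$$|F_i(z)-z|\le C(\eta^{-1}m^sDa_i+mD),\qquad |F_i'(z)-1|\le C(mD+1/m).$$
Since $s\ge2$ and $m^sD\ge1$, both bounds are at most
$$\rho_i=C\eta^{-1}m^sD(a_i+1/m).$$
Moreover $a_i\le|u'(t)|+2/m$ for each $t\in[t_i,t_{i+1}]$. Hence
$$\sum_i(a_i+1/m)^2\le 2m\|u'\|_{L^2[0,1]}^2+18/m\le18\Lambda(u)^2. \tag{3.3}$$
In particular $\rho_i\le1/2$, so each $F_i$ is strictly increasing. Conditioning on $V_0,\dots,V_{i-1}$ is therefore the same as conditioning on $\theta_0,\dots,\theta_{i-1}$.

Extend $F_i$ continuously to $\mathbb R$ with slope $1$ outside $[-1,1]$. After a change of variable, the squared Hellinger distance between the conditional law of $V_i$ and $p$ is
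$$\int\Big(\sqrt{p(z)}-\sqrt{p(F_i(z))F_i'(z)}\Big)^2dz\le C\rho_i^2.$$
Here we used that $\sqrt p$ is Lipschitz and that the integrand vanishes for $|z|>3/2$. The bound is uniform in the conditioning.

Integrating the variables one at a time, starting with the last, shows that the Hellinger affinity of $V$ and $\theta$ is at least $1-C\sum_i\rho_i^2$. Thus $d_{TV}(V,\theta)^2\le C\sum_i\rho_i^2$, and (3.3) completes the proof. □

**Proposition 3.2.** *For each $\kappa>0$ there is $c_\kappa>0$ with the following property. If $G\in\mathcal G_M$, the function $u$ is hidden, $u(\tau)\ge\kappa m^{-s}$, and*
$$\Delta:=(1+\varepsilon m^s)\Lambda(u)\le c_\kappa,$$
*then $\mathcal R(G,\varepsilon,m)\ge c\,u(\tau)$.*

*Proof.* Since $\Delta\ge m^{-1/2}$, we may assume $m\ge s$. Extend $u$ to $\mathbb R$ with $\|u\|_{(s)}\le C$. Fix a constant $\delta\in(0,1/2]$ such that $\|\delta u\|_{(s)}\le\min\{1,(L-1)/2\}$. Let $\Pi_0$ and $\Pi_1$ be the laws of (3.1) with $u$ replaced by $0$ and by $\delta u$. For small $\eta$, both are carried by $\Theta$.

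Apply Lemma 3.1 conditionally on $G$, with $\gamma=\varepsilon G$. By (2.6), $ED\le C(\varepsilon+m^{-s})$. So under $\Pi_l$, $l=0,1$, the data are within total variation distance $C\Delta/\eta$ of
$$\Big(t_i+l\delta U(t_i)+\varepsilon G_{t_i}+\eta m^{-s-1}\sum_{j<i}\theta_j\Big)_{i\le m}.$$
By (2.5), the change of measure with density $\exp(\delta\zeta-\delta^2E\zeta^2/2)$ turns the case $l=0$ into the case $l=1$. By Pinsker's inequality these two laws are at distance at most $\delta/2$. The two laws of the data are therefore at distance at most $1/4+C\Delta/\eta$.

Under $\Pi_0$ we have $|b(x_\tau)-1|\le C\eta m^{-s}$. Under $\Pi_1$, use (3.2) with $\gamma=0$, together with the bound $a_i\le5\Lambda(u)$ from (3.3). This gives
$$|b(x_\tau)-1-\delta u(\tau)|\le C(\eta+\Delta)m^{-s}.$$
Choose first $\eta$, and then $c_\kappa$, so that both errors are at most $\delta\kappa m^{-s}/4$ and $C\Delta/\eta\le1/4$. The two sets of target values are then at distance at least $\delta u(\tau)/2$. Hence $\mathcal R\ge\delta u(\tau)/8$. □

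**Theorem 3.3.** *Let $M\ge1$ and $m_0\le m<\infty$.*

*(i) If $\varepsilon m^s\le M$, then for every $G\in\mathcal G_M$,*
$$c\,\omega(G,\varepsilon,m)\le\mathcal R(G,\varepsilon,m)\le C\,\omega(G,\varepsilon,m).$$
*The upper bound is achieved by an estimator $\int w\,dX$ with $w\in\mathcal E_m$.*

*(ii) If $\varepsilon\le\varepsilon_0$, some $G\in\mathcal G_M$ satisfies $\mathcal R(G,\varepsilon,m)\ge c\,\varepsilon m^s\,\omega(G,\varepsilon,m)$. So a bound on $\varepsilon m^s$ is necessary for (i) to hold uniformly on $\mathcal G_M$.*

*Proof.* (i) Let $w\in\mathcal E_m$ have the value $w_i$ on the $i$-th cell. The function $f=cm^{-s}\sum_i\operatorname{sign}(w_i)\phi(m\cdot-i)$ lies in $\mathcal F$, and $\int wf=cm^{-s}\|w\|_{L^1}$. Using Lemma 2.3,
$$\|w\|_{L^1}\le C\big(1+m^s\operatorname{bias}(w)\big)\le Cm^s\operatorname{bias}(w).$$
By Lemma 2.2, the risk of $\int w\,dX$ is at most $C(1+\varepsilon m^s)\operatorname{bias}(w)+\varepsilon\|w\|_G$. This proves the upper bound.

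For the lower bound, Lemma 2.3 gives a hidden $u$ with $u(\tau)=\omega\ge(2\pi m)^{-s}$. By (2.6), $\|U\|_\infty\le Cm^{-2}$. Since $|U'''|\le1$, a second difference of $U$ with step $m^{-2/3}$ yields $\|u'\|_\infty\le Cm^{-2/3}$. Hence $\Delta\le Cm^{-1/6}$, and Proposition 3.2 applies for $m\ge m_0$.

(ii) Take $G_t=M\xi\sin^2(\pi mt)$ with $\xi$ standard normal. Then $\|w\|_G=0$ on $\mathcal E_m$, so $\omega\le Cm^{-s}$ by (2.4).

Let $\varrho$ be smooth and compactly supported, with $\varrho(x)=x$ on $[-1,1]$. For a small constant $\lambda>0$, the drifts $b=a+\lambda\varrho$ with $|a|\le1/2$ lie in $\Theta$. As long as $X$ stays in $[-1,1]$,
$$X_t=\varepsilon G_t+\int_0^te^{\lambda(t-v)}(a+\lambda\varepsilon G_v)dv.$$
By periodicity of $G$, this gives
$$X_{t_i}=(a+a_*\xi)\int_0^{t_i}e^{\lambda v}dv,\qquad a_*=\lambda\varepsilon M\,\frac{\int_0^1e^{-\lambda v/m}\sin^2(\pi v)dv}{\int_0^1e^{-\lambda v/m}dv}\asymp\varepsilon.$$
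For $a\in\{0,a_*\}$, the path leaves $[-1,1]$ with probability $O(\varepsilon^2)$. The laws $N(0,1)$ and $N(1,1)$ are at distance less than $0.4$, so the two laws of the data are at distance at most $1/2$ for small $\varepsilon$. The targets are $0$ and $a_*e^{\lambda\tau}$. Hence $\mathcal R\ge c\varepsilon$. □

**Remark 3.4.** Part (i) covers every large sample size at which the unavoidable discretization error $m^{-s}$ is at least of the parametric order $\varepsilon$. The covariance matrix of $(G_{t_i})$ may be singular.

## 4 Optimality of the kernel rate

We now work under (H). Put
$$r_\varepsilon=\varepsilon^{s/(s+\alpha)},\qquad q_m=m^{-s(s+\alpha)/(s+2\alpha)},$$
with $m^{-s}=q_m=0$ for $m=\infty$. The first quantity is the rate of [1, Theorem 3.3].

**Proposition 4.1.** *Let $m_0\le m<\infty$, and suppose that $\min\{r_\varepsilon,q_m\}\ge\max\{\varepsilon,m^{-s}\}$. Then $\mathcal R(G,\varepsilon,m)\ge c\min\{r_\varepsilon,q_m\}$ for every $G\in\mathcal G_H$.*

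*Proof.* Define $h$ by $h^s=\min\{r_\varepsilon,q_m\}$. Then
$$h^{s+\alpha}\le\varepsilon,\qquad h^{s+2\alpha}\le m^{-s-\alpha}. \tag{4.1}$$
In particular $h\le m^{-5/6}$. Let $\Gamma_h=h^{-1}\Gamma((\cdot-\tau)/h)$. By (H), $\|\Gamma_h\|_G\le Ch^{-\alpha}$. Put
$$g_1=h^{s+2\alpha}A\Gamma_h,\qquad g_2(t)=h^{s+2\alpha}\int\Psi(t,v)\Gamma_h(v)dv.$$
For $w\in\mathcal E_m$,
$$\Big|\int w(g_1+g_2)\Big|=h^{s+2\alpha}\,\big|E[G(w)G(\Gamma_h)]\big|\le C\varepsilon\|w\|_G. \tag{4.2}$$

We have $g_1(t)=h^sQ((t-\tau)/h)$ with $Q=A\Gamma$. The function $Q$ and all its derivatives are bounded, $Q(0)>0$, and $Q'(x)=O(|x|^{-1-2\alpha})$ at infinity. Therefore
$$\|g_1\|_{(s)}\le C,\qquad g_1(\tau)=Q(0)h^s,\qquad \|g_1'\|_{L^2}\le Ch^{s-1/2}\le C/m.$$

The function $g_2$ need not be smooth. However, only its integrals over the cells enter (4.2), so we may replace it by
$$\tilde g_2(t)=\sum_i\Big(m\int_{t_i}^{t_{i+1}}g_2\Big)\phi(mt-i).$$
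Since $|g_2(t)|\le Ch^{s+2\alpha}t^{-\alpha}$, every coefficient is at most $Ch^{s+2\alpha}m^\alpha\le Cm^{-s}$ in absolute value, by (4.1). The coefficient of the cell containing $\tau$ is $O(h^{s+2\alpha})$. Hence
$$\|\tilde g_2\|_{(s)}\le C,\qquad |\tilde g_2(\tau)|\le Ch^{s+2\alpha},\qquad \|\tilde g_2'\|_\infty\le C/m.$$

It follows that $u=c(g_1+\tilde g_2)$ is hidden for a small constant $c$. For large $m$ it satisfies $u(\tau)\ge c'h^s\ge c'm^{-s}$ and $\Lambda(u)\le Cm^{-1/2}$. Finally,
$$\varepsilon m^s\le q_mm^s=m^{s\alpha/(s+2\alpha)}\le m^\alpha.$$
So $\Delta\le Cm^{\alpha-1/2}$, which tends to zero because $\beta>1/2$. Proposition 3.2 gives the result. □

The next construction shows that $q_m$ is a real limitation. The bound on $\Psi$ leaves room to store, in the first few increments of the noise, the random error that the kernel estimator will make at time $\tau$.

**Proposition 4.2.** *Let $(m_j)_{j\ge1}$ be integers with $m_1\ge m_0$ and $m_{j+1}\ge2m_j$. There is $G\in\mathcal G_H$ such that*
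$$\mathcal R(G,\varepsilon,m_j)\le C(\varepsilon+q_{m_j})\qquad\text{for all }j\ge1\text{ and }\varepsilon>0.$$
*In particular $\mathcal R(G,\varepsilon,\infty)\le C\varepsilon$.*

*Proof.* Let $J=n(s+1)$, where the integer $n$ will be chosen below. Until then, constants do not depend on $J$. Define
$$\chi_0=\sum_{l=0}^s(-1)^l\binom sl1_{[l,l+1)},\qquad \chi=\sum_{l=0}^{n-1}\chi_0(\cdot-J-l(s+1)).$$
The function $\chi_0$ is orthogonal to the polynomials of degree less than $s$. In particular $|A\chi_0(v)|\le C(1+|v|)^{-1-2\alpha}$. Summing over the translates gives, for $v>0$,
$$|A\chi(v)|\le C\min\{1,J/v\}\le C(J/v)^\alpha.$$

Put $a_j(t)=m_j\chi(m_jt)/(n2^s)$. This function vanishes outside $I_j=[J/m_j,2J/m_j)$. The intervals $I_j$ are disjoint, and we take $m_0$ so large that they lie in $(0,\tau/2)$. Then $a_j\in\mathcal E_{m_j}$ and
$$\|a_j\|_{L^1}=1,\qquad \sup_{f\in\mathcal F}\Big|\int a_jf\Big|\le Cm_j^{-s},\qquad |Aa_j(v)|\le CJ^{\alpha-1}m_j^\alpha v^{-\alpha}. \tag{4.3}$$

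Let $h_j$ be the smallest multiple of $1/m_j$ with $h_j^s\ge q_{m_j}$, so that $h_j^s\asymp q_{m_j}$. Define
$$\mu_j=J^{\alpha-1}m_j^\alpha h_j^{2\alpha},\qquad y_j=a_j+\mu_jK_{h_j},\qquad e_j(t)=\sum_{i=J}^{2J-1}\operatorname{sign}(\chi(i))\,\phi(m_jt-i).$$
The function $e_j$ is bounded by $C$ and supported in $I_j$. Moreover $\int y_je_l=\delta_{jl}$.

By (2.4), $|AK_h(v)|\le Ch^{-2\alpha}$ for all $v$, and $|AK_h(v)|\le Cv^{-2\alpha}$ for $v\ge2$. Thus $|AK_h(v)|\le Ch^{-2\alpha}v^{-\alpha}$ for $v>0$. Together with (4.3) this gives
$$|Ay_j(v)|\le CJ^{2\alpha-1}(m_j/J)^\alpha v^{-\alpha}.$$
Since $\mu_j\le(m_j/J)^\alpha$, we also obtain
$$\|y_j\|_B^2=\int y_jAy_j\le CJ^{2\alpha-1}(m_j/J)^{2\alpha}.$$
For $t\in I_j$ we have $m_j/J\le2/t$. As $2\alpha<1$, we can now fix $J$ so large that Lemma 2.1 applies. The resulting noise satisfies $G(y_j)=0$ for every $j$, by (2.3).

Use the weight $w_j=y_j/\mu_j=K_{h_j}+a_j/\mu_j$. Then $\|w_j\|_G=0$ and
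$$\operatorname{bias}(w_j)\le C\big(h_j^s+m_j^{-s-\alpha}h_j^{-2\alpha}\big)\le Cq_{m_j}.$$
Because $\sigma(t)\le Ct^\beta$ and $h_j\ge1/m_j$,
$$\int|w_j|\sigma\le C\big(1+m_j^{-\beta}/\mu_j\big)\le C\big(1+m_j^{-1}h_j^{-2\alpha}\big)\le C.$$
Lemma 2.2 proves the first claim. The second follows by letting $j\to\infty$. □

**Theorem 4.3.** *Uniformly for $\varepsilon\le\varepsilon_0$ and $m_0\le m\le\infty$,*
$$\sup_{G\in\mathcal G_H}\mathcal R(G,\varepsilon,m)\asymp m^{-s}+r_\varepsilon, \tag{4.4}$$
$$\varepsilon+\inf_{G\in\mathcal G_H}\mathcal R(G,\varepsilon,m)\asymp\varepsilon+m^{-s}+\min\{r_\varepsilon,q_m\}. \tag{4.5}$$

*Proof.* For the upper bounds, let $h$ be the smallest multiple of $1/m$ that is at least $\varepsilon^{1/(s+\alpha)}$. If $m=\infty$, take $h=\varepsilon^{1/(s+\alpha)}$. By (H) and (2.4), $\|K_h\|_G\le Ch^{-\alpha}$. Lemma 2.2 gives, for every $G\in\mathcal G_H$,
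$$\mathcal R\le C(h^s+\varepsilon h^{-\alpha}+\varepsilon)\le C(m^{-s}+r_\varepsilon).$$
This is the upper bound in (4.4). Combined with Proposition 4.2, it gives the upper bound in (4.5).

For the lower bound in (4.5), let $r$ be the larger of $m^{-s}$ and $\min\{r_\varepsilon,q_m\}$. If $r\le\varepsilon$ there is nothing to prove. If $r=m^{-s}>\varepsilon$, Theorem 3.3 and Lemma 2.3 give $\mathcal R\ge cm^{-s}$. In the remaining case Proposition 4.1 applies.

For (4.4) it remains to show $\mathcal R(B,\varepsilon,\infty)\ge cr_\varepsilon$, which is a standard two-point argument. We use the fractional Girsanov theorem [10, Theorem 2] with Novikov's condition. It states that if $f$ is adapted and $E\exp(\|f\|_*^2/2)<\infty$, then $B-\int_0^\cdot f$ has the law of $B$ under an equivalent probability $\mathbb Q$, with $E\log(d\mathbb P/d\mathbb Q)=\frac12E\|f\|_*^2$.

Let $h=\varepsilon^{1/(s+\alpha)}$ and $u=\delta h^s\Gamma((\cdot-\tau)/h)$, and compare the drifts $1$ and $1+u$. Under the first, $X_t=t+\varepsilon B_t$. Since $|u'|+|u''|\le C\delta$, the function $t\mapsto u(X_t)-u(t)$ has $C^{1/2}$ norm at most $C\delta\varepsilon\|B\|_{C^{1/2}}$. By (2.2), the process $f_t=u(X_t)/\varepsilon$ satisfies
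$$\|f\|_*\le C\delta(1+\|B\|_{C^{1/2}}).$$
For small $\delta$, Fernique's theorem gives Novikov's condition. Under $\mathbb Q$, the process $X$ solves the equation with drift $1+u$. By Pinsker's inequality the two laws are at distance at most $C\delta\le1/2$. For the second drift $|x_\tau-\tau|\le C\delta h^s=o(h)$, so the targets differ by $\delta h^s=\delta r_\varepsilon$. □

**Corollary 4.4.** *Let $\varepsilon_n\to0$ and $m_n\to\infty$, the value $m_n=\infty$ being allowed. Then $\mathcal R(G,\varepsilon_n,m_n)\asymp r_{\varepsilon_n}$ as $n\to\infty$ for every $G\in\mathcal G_H$ if and only if*
$$\varepsilon_n^{-\frac1{k+2-\beta}}\ \lesssim\ m_n\ \lesssim\ \varepsilon_n^{-\frac{k+3-2\beta}{(k+2-\beta)^2}}\qquad\text{as }n\to\infty. \tag{4.6}$$

*Proof.* Condition (4.6) says that $m_n^{-s}\lesssim r_{\varepsilon_n}\lesssim q_{m_n}$. Since $\varepsilon=o(r_\varepsilon)$, Theorem 4.3 shows that it is sufficient and that its left half is necessary.

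If the right half fails, choose a subsequence along which $q_{m_n}/r_{\varepsilon_n}\to0$. Passing to a further subsequence, either all the $m_n$ are infinite, or they are finite, exceed $m_0$ and at least double at each step. Proposition 4.2 then gives one fixed noise for which $\mathcal R/r_{\varepsilon_n}\to0$ along this subsequence. □

**Remark 4.5.** Inside the window (4.6), the rate is optimal in particular for the classical examples of (H) listed in [1, 2]. The noise that beats the rate above the window is built for that purpose, and depends on $\tau$, $k$ and the grids. We do not claim a faster rate for the classical examples.

**Remark 4.6.** The risk in [1] includes a supremum over an interval of times. Our lower bounds apply to it as well, and the upper bound in (4.4) is uniform for $\tau$ in a compact subinterval of $(0,1)$. On such an interval, (4.6) is therefore still sufficient. Its necessity is proved only for a fixed time.

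## 5 Continuous time version of the problem

The gain in Proposition 4.2 is already present in the linear model. We finish with a gain that is caused by the dependence of the drift on the state.

**Theorem 5.1.** *There is $G\in\mathcal G_H$, not depending on $\tau$ or $s$, with the following properties.*

*(i) As $\varepsilon\to0$, $\omega(G,\varepsilon,\infty)\asymp r_\varepsilon$. The minimax risk for $f(\tau)$, $f\in\mathcal F$, in the continuously observed model $dY_t=f(t)dt+\varepsilon dG_t$ has the same order.*

*(ii) For each $\varepsilon>0$ there is a measurable function of $(X_t)_{t\le1}$ which, for every $b\in\Theta$, equals $(b'(X_t))_{t\le1}$ almost surely. Moreover, $\mathcal R(G,\varepsilon,\infty)\le C\varepsilon$.*

*Proof.* **The noise.** We remove a lacunary set of Fourier modes from $B$. Let $N_j=2^{j+j_0}$ and $\lambda_j=2\pi N_j$ for $j\ge1$, and put
$$e_j(t)=\sqrt2\cos(\lambda_jt)\min\{1,(2-t)_+\},\qquad y_j=e_j1_{[0,1]}.$$
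If $y(t)=\cos(\lambda t+a)1_{[0,1]}(t)$ with $\lambda\ge1$, then for $v>0$
$$|Ay(v)|\le C\lambda^{-2d}\min\{1,v^{-\alpha}\},\qquad \|y\|_B\le C\lambda^{-d}. \tag{5.1}$$
To see the first bound, integrate in absolute value over $|t-v|\le1/\lambda$ and use the second mean value theorem elsewhere. The second bound then follows from (2.1).

So Lemma 2.1 applies for large $j_0$, and defines $G$. The $y_j$ are orthonormal in $L^2[0,1]$, so $G(y_j)=0$ for all $j$.

**Proof of (i).** The kernel $K_h$ with $h=\varepsilon^{1/(s+\alpha)}$ gives the upper bounds. For the lower bounds, let
$$u_0=h^s\Gamma((\cdot-\tau)/h),\qquad u_1=\sum_j\langle u_0,y_j\rangle y_j.$$
Since $|\langle u_0,y_j\rangle|\le Ch^{s+1}(1+N_jh)^{-s-1}$, summing over the dyadic frequencies gives $\|u_1\|_{(s)}\le Ch$ and $\|u_1\|_{C^{1/2}}\le Ch^{s+1/2}$ on $[0,1]$. By (2.2), for a small constant $c$ and small $\varepsilon$, the function $u=c(u_0-u_1)$ lies in $\mathcal F$ and satisfies $\|u\|_*\le\varepsilon$ and $u(\tau)\ge c'r_\varepsilon$.

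As $u$ is orthogonal to every $y_j$, formula (2.3) gives
$$\Big|\int wu\Big|\le\varepsilon\lim_{n\to\infty}\Big\|w-\sum_{j\le n}\langle w,y_j\rangle y_j\Big\|_B=\varepsilon\|w\|_G.$$
Thus $u$ is hidden and $\omega\ge c'r_\varepsilon$. The same inequality says that $U$ has Cameron–Martin norm at most $1$ for $\varepsilon G$. The laws of $Y$ for $f=0$ and $f=u$ are therefore at distance at most $1/2$, which proves (i).

**Proof of (ii).** Fix $1/2<\nu<\nu'<\beta$. Let $\psi_0=1$ and $\psi_l=\sqrt2\cos(\pi l\,\cdot)$, $l\ge1$, be the cosine basis of $L^2[0,1]$. We use two classical facts.

- If $F\in C^{\nu'}[0,1]$ has coefficients $F_l$ in this basis, then $\sum_l(1+l)^{2\nu}F_l^2<\infty$, and its series converges in $C^\nu$. This follows from the standard estimates for Hölder functions [18], applied to the even extension.
- The Young integral [17] is continuous on $C^\nu\times C^\nu$ and obeys the ordinary chain rule.

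For $F\in C^{\nu'}$, define pathwise
$$Z_j(F)=\lambda_j^d\int_0^1F(t)\sin(\lambda_jt)\,dG_t.$$

*Step 1: variances.* For an integer $n\ge0$ we have $|\langle\sin(\pi n\,\cdot),y_j\rangle|\le C/(1+|n-2N_j|)$. Use (2.3) and (5.1), treating $N_j\le n/4$ and $N_j>n/4$ separately. This gives $\|\sin(\pi n\,\cdot)\|_G\le C(1+n)^{-d}$. Consequently
$$EZ_j(\psi_l)^2\le CN_j^{2d}(1+|2N_j-l|)^{-2d}.$$
For fixed $l$ this is bounded in $j$. Also, for $\ell\ge1$,
$$\sup_j\sum_{l>\ell}(1+l)^{-2\nu}EZ_j(\psi_l)^2\le C\ell^{1-2\nu}. \tag{5.2}$$
Indeed, the variances are bounded by $C$ for $l\notin[N_j,3N_j]$. The other indices contribute at most $CN_j^{1-2\nu}$, and they occur only if $\ell<3N_j$.

*Step 2: covariances.* Fix $l$ and let $f_j=\psi_l\sin(\lambda_j\,\cdot)1_{[0,1]}$. Since $|N_i-N_j|\ge N_j/2$ for $i\ne j$, the product-to-sum formula gives $\sup_i|\langle f_j,y_i\rangle|=O(1/N_j)$. So $Z_j(\psi_l)-\lambda_j^dB(f_j)\to0$ in $L^2(\Omega)$.

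Next, $|\hat f_j(\xi)|\le C_l(1+||\xi|-\lambda_j|)^{-1}$, and therefore
$$\int\big|(\lambda_j/|\xi|)^d-1\big|^2|\hat f_j(\xi)|^2d\xi\to0.$$
Here the region $|\xi|\le\lambda_j/2$ contributes $O(1/\lambda_j)$. On the rest, dominated convergence applies after shifting $|\xi|$ by $\lambda_j$. Now (2.1), Parseval's identity and the Riemann–Lebesgue lemma give, for fixed $l,l'$,
$$E[Z_i(\psi_l)Z_j(\psi_{l'})]=\pi c_B\,\delta_{ij}\delta_{ll'}+o(1)\qquad\text{as }\min\{i,j\}\to\infty. \tag{5.3}$$

*Step 3: a law of large numbers for all $F$ at once.* Put
$$S_n(l,l')=\frac1n\sum_{j\le n}Z_j(\psi_l)Z_j(\psi_{l'})-\pi c_B\delta_{ll'}.$$
By (5.3) and the Gaussian fourth moment formula, $ES_n(l,l')^2\to0$. For $l\ne l'$ we also have
$$ES_n(l,l')^2\le\frac3n\sum_{j\le n}EZ_j(\psi_l)^2\,EZ_j(\psi_{l'})^2.$$
With (5.2), it follows that $E\sum_l(1+l)^{-2\nu}S_n(l,l')^2\to0$ for each $l'$. Choose a deterministic subsequence $\mathcal N$ along which these sums tend to zero almost surely for all $l'$.

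Since $Z_j(F)=\sum_lF_lZ_j(\psi_l)$, the Cauchy–Schwarz inequality shows that, almost surely,
$$\lim_{n\in\mathcal N}\frac1n\sum_{j\le n}Z_j(F)Z_j(\psi_{l})=\pi c_BF_{l}\qquad\text{for all }F\in C^{\nu'}\text{ and all }l. \tag{5.4}$$
The exceptional set does not depend on $F$, so $F$ may be random.

Let $\tilde Z_j$ be defined like $Z_j$, with $dX/\varepsilon$ in place of $dG$. The function $F\,b(X)$ is $\nu'$-Hölder, so pathwise $\tilde Z_j(F)-Z_j(F)=O(N_j^{d-\nu'})$. Moreover $|Z_j(F)|\le C_F\zeta_j$, where $\zeta_j^2=\sum_l(1+l)^{-2\nu}Z_j(\psi_l)^2$. By Step 1, $\sup_jE\zeta_j^2<\infty$. As $d<\nu'$, we get $\sum_jN_j^{d-\nu'}\zeta_j<\infty$ almost surely. Hence (5.4) remains true with $\tilde Z_j$ in place of $Z_j$.

*Step 4: recovery.* Since $G(y_j)=0$, integration by parts and the chain rule give
$$\int_0^1\cos(\lambda_jt)dX_t=\int_0^1\cos(\lambda_jt)b(X_t)dt=-\frac1{\lambda_j}\int_0^1\sin(\lambda_jt)\,b'(X_t)dX_t.$$
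So $\tilde Z_j(b'(X))$ can be computed from the data. The function $b'$ is Lipschitz, so $b'(X)\in C^{\nu'}$, and Step 3 yields
$$\int_0^1b'(X_t)\psi_l(t)dt=-\lim_{n\in\mathcal N}\frac1{\pi c_B\varepsilon^2n}\sum_{j\le n}\lambda_j^{2\beta}\int_0^1\cos(\lambda_jt)dX_t\int_0^1\psi_l(t)\sin(\lambda_jt)dX_t.$$
The right side is a measurable function of the path that does not involve $b$. These coefficients determine the continuous function $t\mapsto b'(X_t)$.

We can then compute $b(X_t)-b(X_\tau)=\int_\tau^tb'(X_v)dX_v$, and with it the estimator
$$\hat b=X_1-\int_0^1\big(b(X_t)-b(X_\tau)\big)dt=b(X_\tau)+\varepsilon G_1.$$
By Gronwall's lemma, $\|\hat b-b(x_\tau)\|_{L^2(\Omega)}\le C\varepsilon$. □

**Remark 5.2.** The last bound is uniform in $\tau\in[0,1]$. For this noise, the rate of [1, Theorem 3.3] is therefore beaten with the same observations and the same loss as in that theorem. Theorem 5.1 also shows that the lower bound in Theorem 3.3(i) does not extend to $m=\infty$.
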